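# Limits of Learning Log-supermodular Models Through One Submodular Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Can end-to-end training make up for the errors of approximate inference? We study this question for a single submodular layer, with labels drawn from a model that the layer can represent exactly. The layer may learn any input-independent submodular interaction, of any order. Its scores may come from arbitrary per-pixel features, followed by a monotone network with fixed windows of bounded size. We construct a ferromagnetic Ising model on a tree with $n$ pixels, and an input distribution, for which the Bayes predictor mislabels $\mathrm{polylog}(n)$ pixels in expectation. Every such layer mislabels $(1/2-o(1))n$ pixels, and its log-likelihood is asymptotically no better than that of the uniform distribution. The cause is submodularity, since minimizing an unrestricted learned energy always comes within a factor of two of the Bayes risk. We also show that failure on a constant fraction of the pixels requires Bayes risk $\Omega(\log n)$, so our example is optimal up to the exponent of the logarithm.

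## 1 Introduction

Djolonga and Krause [1] showed how to backpropagate through submodular minimization, and used this to train log-supermodular models by the quality of their approximate marginals. An attraction of this approach is that the learned model need not be the true one. Training is free to distort the parameters so as to cancel the errors of inference. In this paper we ask how much it can cancel.

Consider segmenting an image with pixels $V=\{1,\dots,n\}$. Suppose that, given the input $\mathbf x\in\mathbb R^n$, the foreground $A\subseteq V$ is distributed as

$$P(A\mid \mathbf x)\propto\exp\big(x(A)-F(A)\big),\qquad x(A)=\sum_{i\in A}x_i, \tag{1}$$

where $F$ is submodular. The learner chooses a submodular function $G$, with Lovász extension $g$, and a score map $\mathbf u(\mathbf x)$. It then predicts using

$$\mathbf x\longrightarrow\mathbf u\longrightarrow \mathbf y=\arg\min_{\mathbf y'}\ g(\mathbf y')+\tfrac12\|\mathbf y'-\mathbf u\|^2\longrightarrow \hat A=\{i\mid y_i>0\}. \tag{2}$$

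Let $Q(\cdot\mid\mathbf x)$ be the product distribution with marginals $\sigma(y_i)$, where $\sigma$ is the sigmoid. We evaluate the layer by its *risk* $\mathbb E|\hat A\triangle A|$ and its *log loss* $-\mathbb E\log Q(A\mid\mathbf x)$. The latter is the bi-level objective of [1]. The *Bayes risk* is the least risk of any predictor.

A lower bound must restrict the scores, because an unrestricted network could output the true log-odds and make the layer redundant. We allow arbitrary functions of single pixels, followed by any monotone local network (Definition 1). This includes the true parameters $G=F$, $\mathbf u=\mathbf x$. We do not limit the number of parameters, the amount of data or the training time. Nevertheless, there is a tree model with the following behaviour.

| Best predictor of the form | Risk |
|---|---|
| any function of $\mathbf x$ | $\mathrm{polylog}(n)$ |
| $\arg\min_A G(A)-x(A)$, with $G$ any set function | $\mathrm{polylog}(n)$ |
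| eq. (2), with $G$ any submodular function | $(1/2-o(1))\,n$ |
| coin flips | $n/2$ |

**Related work.** Wainwright [3] proved that an inconsistent estimator can partly offset approximate inference, and Domke [4] developed training through approximate marginals. That the exact MAP estimate under a given Ising prior can be a poor reconstruction was observed by Greig et al. [5].

The closest negative result we know is due to Shpakova and Bach [6]. They show that substituting the variational bound of [2] for the log-partition function makes maximum likelihood degenerate. This concerns one training objective, and leaves open whether another, such as that of [1], can find good parameters. We show that good parameters need not exist. Kulesza and Pereira [7] and Heinemann and Globerson [8] exhibit failures of learning with belief propagation on loopy graphs. In our example the graph is a tree and all minimization is exact. The second row of the table follows from the Gumbel-max trick behind perturb-and-MAP [9, 10] and the factor-two argument of Cover and Hart [11].

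Our proofs draw on several known ideas. Chatterjee [12] used monotonicity to exclude replica symmetry breaking in the random field Ising model. We use it in a similar spirit, through the classical influence bound for monotone functions [13]. The chain argument in §3 follows work on the Littlewood–Offord problem [14, 15, 16]. Sorting several configurations of a log-supermodular model is also central in Ruozzi [17].

**Contributions.** We prove a lower bound for threshold functions on a cube (§3), and show that every layer in our class reduces to such functions on a random cube of inputs (§4). This gives the chance-level bound for both risk and log loss (§5.1). It also gives an unbounded ratio to the Bayes risk when the inputs are noisy, partial observations of the labels (§5.2). In §5.3 we prove a dimension-free lower bound on the probability of the mode of a log-supermodular distribution, which shows that the main example is nearly extremal. Our lower bounds do not cover non-monotone convolutional scores or input-dependent edge weights, both of which appear in the experiments of [1].

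## 2 Background on Submodular Layers

We call $G\colon 2^V\to\mathbb R$ submodular if $G(A\cup B)+G(A\cap B)\le G(A)+G(B)$ for all $A,B$, and we take $G(\emptyset)=0$. On any nonempty family closed under union and intersection, $G$ has a unique smallest minimizer. Cut functions with non-negative weights are submodular, and for them (1) is a ferromagnetic Ising model. We use two standard facts.

**Lemma 1** ([18, 19]). *Let $G$ be submodular.*

*(a) For $\mathbf y$ as in (2) and $\lambda\in\mathbb R$, the set $\{i\mid y_i>\lambda\}$ is the smallest minimizer of $G(A)+\lambda|A|-u(A)$.*

*(b) On any nonempty family closed under union and intersection, the smallest minimizer of $G(A)-u(A)$ is non-decreasing in $\mathbf u$.*

By [2], $Q$ is the product distribution closest in infinite Rényi divergence to the model with energy $G-u$. Thus (2) is the variational pipeline of [1].

Throughout, we fix *windows* $N_v\subseteq V$ such that $v\in N_v$, $|N_v|\le r$, and $i\in N_v$ iff $v\in N_i$. Square patches of an image are an example. The windows are fixed before the hard model is chosen.

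**Definition 1.** *A layer $(G,\mathbf u)$ is admissible if $G$ is submodular and does not depend on $\mathbf x$, and*

$$u_v(\mathbf x)=w_v\big((\phi_i(x_i))_{i\in N_v}\big),$$

*where the $\phi_i\colon\mathbb R\to\mathbb R$ are arbitrary Borel functions and the $w_v$ are Borel and non-decreasing in every argument.*

For $r=1$ this allows all scores of the form $u_v(x_v)$, monotone or not. We write $[\![\cdot]\!]$ for indicators and use natural logarithms.

## 3 Threshold Functions on a Cube

We begin with a problem that has no submodular function in it. Let $\Phi$ be an affine function of uniform bits $\varepsilon\in\{0,1\}^K$. Draw $\xi$ independently and uniformly from $\{M\le|\xi|\le 2M\}$, and reveal $t=\xi-\Phi(\varepsilon)$. The task is to recover the sign of $\xi$. Define

$$\kappa(\xi)=\frac{\operatorname{sign}(\xi)}{2M}\,[\![M\le|\xi|\le2M]\!].$$

Since $|\kappa|$ is the density of $\xi$, a guess $f_t(\varepsilon)\in\{0,1\}$ satisfies

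$$\Pr\big(f_t\ne[\![\xi>0]\!]\big)=\frac12-\int\mathbb E\big[\kappa(t+\Phi)f_t\big]\,dt. \tag{3}$$

Thresholding a nonzero multiple of $\Phi$ solves the task. We show that thresholding affine functions that are far from proportional to $\Phi$ is of almost no use.

**Theorem 1.** *Fix $\delta>0$ and an integer $p\ge1$. Let $M$ be a positive integer and $K\ge\delta M^{13}$. Suppose that the coefficients $d_j$ of $\Phi$ satisfy $\delta\le|d_j|\le1$. Let $L_1,\dots,L_p$ be affine functions whose coefficients $e_{lj}$ satisfy*

$$\big|\{j\mid \rho\le|e_{lj}/d_j|\le \rho\exp(1/M)\}\big|\le \frac K{20p}\quad\text{for all } l\text{ and all }\rho>0. \tag{4}$$

*Let $f_t(\varepsilon)\in\{0,1\}$ be measurable in $t$. Suppose that for each $t$ it is a function of the signs, in $\{-,0,+\}$, of $L_l(\varepsilon)-\theta_l(t)$ for some thresholds $\theta_1(t),\dots,\theta_p(t)$. Then*

$$\int\big|\mathbb E[\kappa(t+\Phi)f_t]\big|\,dt=O_{\delta,p}(1/M).$$

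*Proof sketch, details in Appendix A.* We choose $M^4$ bits on which no $L_l$ has unusually large coefficients. These bits move $\Phi$ by about $M^2$, so a guess that ignores them is nearly useless. By (4), no $L_l$ that depends on them can stay close to its threshold on the slab $|t+\Phi|\le2M$. Hence ignoring them rarely changes the guess. □

## 4 Submodular Layers on a Tree Model

Let $M\ge2$ be an integer, let $m=M^{54}$, and assume $n\ge r^2(2m+1)$. Each window meets at most $r^2$ windows, so we can greedily choose pixels $o,\alpha_1,\beta_1,\dots,\alpha_m,\beta_m$ with pairwise disjoint windows. We call $o$ the *root*, the pairs $(\alpha_j,\beta_j)$ the *branches*, and the remaining pixels the *bulk*.

Let $F$ be the cut function of the following tree. The edges $\{o,\alpha_j\}$ and $\{\alpha_j,\beta_j\}$ have weight $1$, and every bulk pixel is joined to $o$ with weight $\log n$. We use inputs of the form

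$$x_o=t,\qquad (x_{\alpha_j},x_{\beta_j})=z_j=(a_j,b_j)\in[1,2]^2,\qquad x_v=0\text{ on the bulk}.$$

Each bulk label differs from the root label with probability at most $1/n$. Let $Z_0(a,b)$ and $Z_1(a,b)$ be the partition functions of one branch, including its edge to the root, when the root has label $0$ and $1$. Summing out the other labels shows that the log-odds of the root are

$$\xi=t+\Phi(\mathbf z),\qquad\Phi(\mathbf z)=\sum_{j=1}^m\psi(z_j),\qquad \psi(a,b)=\log\frac{Z_1}{Z_0}=T(a+T(b)),$$

where $T(h)=\log\frac{1+e^{h+1}}{e+e^h}$. We have $T'(h)=\sigma(h+1)-\sigma(h-1)\in(0,1)$. For $h>0$ we also have $0<T(h)<1$ and $T''(h)<0$. By compactness there is an absolute constant $c_0>0$ such that on $[1,2]^2$

$$0<\psi<1,\qquad c_0\le\partial_a\psi\le1,\qquad\partial_a\partial_b\psi\le-c_0. \tag{5}$$

We draw the $z_j$ independently from the density $\mu\propto\sqrt{Z_0Z_1}$ on $[1,2]^2$. Its exact form matters only in §5.2. Elsewhere we use only that $1/\Lambda\le\mu\le\Lambda$ for an absolute constant $\Lambda$.

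**Theorem 2.** *For every admissible layer and every pixel $v$, the decision $f_t(\mathbf z)=[\![v\in\hat A]\!]$ satisfies*

$$\Big|\int\mathbb E_{\mathbf z\sim\mu^m}\big[\kappa(t+\Phi(\mathbf z))f_t(\mathbf z)\big]\,dt\Big|=O_r(1/M).$$

Submodularity enters through Lemma 1(b), which lets us apply the following bound to the labels chosen by the layer.

**Lemma 2.** *Let $f(\mathbf z)\in\{0,1\}$ be a non-decreasing Borel function of the features $\phi_{\alpha_j}(a_j),\phi_{\beta_j}(b_j)$, $j\le m$. Let $\mathbf z\sim\mu^m$, and obtain $\mathbf z^{(j)}$ by resampling $z_j$. Then $\sum_j\Pr\big(f(\mathbf z)\ne f(\mathbf z^{(j)})\big)=O(\sqrt m)$.*

*Proof sketch of Theorem 2, details in Appendix A.* We pick $M^{13}$ random branches and give each two candidate values of $a_j$. By Lemma 2, these branches rarely affect each other's labels. For a constant fraction of them, both candidates lead to the same labels. Switching between such candidates leaves the minimizers unchanged once the labels near the root are fixed, so the layer only compares affine functions. Their coefficients come from a finite list that does not depend on $b_j$, while by (5) those of $\Phi$ do depend on $b_j$. This yields (4). □

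## 5 Analysis

### 5.1 How poor can the best layer be?

Choosing $t$ as in §3 makes almost all labels nearly deterministic given the input, while hiding them from the layer.

**Theorem 3.** *Fix $r$. For all sufficiently large $n$ and any windows of size at most $r$, there are a weighted tree with cut function $F$ and a distribution of $\mathbf x$ such that the following hold under (1).*

*(a) The Bayes risk, and the log loss of the product of the true marginals, are $O(\log^{54}n)$.*

*(b) Every admissible layer has*

$$\text{risk}\ \ge\Big(\frac12-O_r\Big(\frac1{\log n}\Big)\Big)n,\qquad \text{log loss}\ \ge\Big(1-O_r\Big(\frac1{\log n}\Big)\Big)n\log2.$$

Both leading terms in (b) are optimal. One of the constant predictions $\emptyset$ and $V$ has risk at most $n/2$, and $\mathbf y=\mathbf 0$ has log loss $n\log2$.

By averaging, the risk bound also holds for admissible layers drawn at random independently of the data. It therefore applies to samples from perturb-and-MAP, with input-independent perturbations of any order that keep the energy submodular.

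### 5.2 Noisy observations of the labels

The input distribution above was designed to be difficult. In a *denoising model*, the setting of [3], it is instead generated by the labels. First $A$ is drawn from a prior. Then the $x_i$ are drawn independently, each from a law that depends only on $i$ and its label. Even here, training cannot guarantee a constant or polylogarithmic ratio to the Bayes risk.

**Theorem 4.** *Fix $r$. For all sufficiently large $n$ and any windows of size at most $r$, there is a denoising model, with a ferromagnetic tree prior and a posterior of the form (1), in which the risk of every admissible layer is at least $\exp\big(\frac14(\log n)^{1/54}\big)$ times the Bayes risk.*

In this model the bulk pixels are unobserved, meaning that their inputs are constant. Unlike Theorem 3, the statement concerns only the ratio of the two risks.

### 5.3 Can the gap be larger?

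The following consequence of [9, 11] shows that the gap disappears without submodularity.

**Lemma 3.** *For every model (1) and every input distribution, there is a set function $G$ such that $\arg\min_AG(A)-x(A)$ has at most twice the Bayes risk.*

One might next ask whether the Bayes risk in Theorem 3 could be made constant. For general distributions, a constant Bayes risk says little about the mode. If $V$ has probability $2/(n+2)$ and each singleton has probability $1/(n+2)$, then the Bayes risk is below $3$, while the mode has risk $n-O(1)$. Log-supermodularity rules this out.

**Theorem 5.** *Let $P(A)\propto\exp(-F(A))$ with $F$ submodular. Let $\pi_i$ be its marginals and $R=\sum_i\min(\pi_i,1-\pi_i)$ its Bayes risk. Then*

$$\max_AP(A)\ \ge\ 216^{-\sum_i\pi_i(1-\pi_i)},$$

*and every mode has risk at most $R(1+216^R)$.*

**Corollary 1.** *If every admissible layer has risk at least $n/4$ under a model (1), then the Bayes risk is $\Omega(\log n)$.*

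Hence the least Bayes risk at which all admissible layers can be reduced to chance is $(\log n)^{\Theta(1)}$.

## 6 Conclusion

We have shown that one submodular layer, with input-independent interactions and admissible scores, can be asymptotically no better than chance on a nearly deterministic tree model, however it is trained. Better Jacobians or optimizers therefore cannot give a nontrivial worst-case accuracy guarantee for this class. The result is asymptotic, and we have not optimized the exponent $54$. The best exponent remains open, as does the case of non-monotone local networks and input-dependent interactions, where Lemma 2 no longer applies.

## A Proofs

We use two published results.

- **Mean central limit theorem** [20]. Let $X=\sum_jX_j$ have independent summands, and let $Z$ be Gaussian with the same mean and variance. The $L^1$ distance between their distribution functions is at most $\sum_j\mathbb E|X_j-\mathbb EX_j|^3/\operatorname{Var}X$.
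- **Chain decomposition** [21]. The cube $\{0,1\}^N$ can be partitioned into $\binom N{\lfloor N/2\rfloor}\le2^N/\sqrt N$ chains.

### Proof of Theorem 1

Constants may depend on $\delta$ and $p$. The integral is at most $1$, so we may assume that $M$ is large. By complementing bits we may also assume $d_j>0$.

Let $U_l$ consist of the $h=\lfloor K/(2p)\rfloor$ indices with the largest $|e_{lj}/d_j|$. Choose a set $D$ of $M^4$ indices outside $\bigcup_lU_l$. Let $L_l'$ and $f_t'$ be obtained from $L_l$ and $f_t$ by setting the bits in $D$ to zero.

*Step 1: the guess $f'_t$ has small advantage.* Let $X=\sum_{j\in D}d_j\varepsilon_j$. Conditioning on the other bits and translating $t$ gives

$$\int|\mathbb E[\kappa(t+\Phi)f_t']|\,dt\le\int|\mathbb E\kappa(t+X)|\,dt.$$

For almost all $t$, $\mathbb E\kappa(t+X)$ is $1/(2M)$ times a signed sum of four values of the distribution function of $X$. The centered summands of $X$ are bounded by $1/2$. Hence replacing $X$ by the matching Gaussian $Z$ changes the right side by at most $1/M$.

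The positive and negative parts of $\kappa$ are translates of each other by $3M$. Translating the density of $Z$ by $3M$ changes it by $O(M/\sqrt{\operatorname{Var}Z})$ in $L^1$. Since $\operatorname{Var}Z\ge\delta^2M^4/4$, the right side is $O(1/M)$.

*Step 2: the two guesses rarely differ.* We claim that for every $t$,

$$\Pr\big(|t+\Phi|\le2M,\ f_t\ne f_t'\big)=O(M^6/K). \tag{6}$$

By a union bound, it suffices to treat the event that the $l$-th sign changes. If $e_{lj}=0$ for some $j\in U_l$, then $L_l=L_l'$ and there is nothing to prove. Otherwise, after possibly negating $L_l$ and $\theta_l$, at least $h/2$ indices of $U_l$ have a positive ratio $e_{lj}/d_j$.

Sort these indices by increasing ratio, and let $I_1$ and $I_2$ be the first and the last $N=\lfloor h/8\rfloor$ of them. Let $\rho$ be the largest ratio on $I_1$. At least $h/4>K/(20p)$ indices lie between the two groups, so by (4) all ratios on $I_2$ exceed $(1+1/M)\rho$. Thus the affine function

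$$\Gamma=L_l/\rho-\Phi$$

has coefficients at most $0$ on $I_1$ and at least $\delta/M$ on $I_2$.

For $j\in D$ we have $|e_{lj}|\le\rho$, so a change of sign requires $|L_l-\theta_l(t)|\le\rho M^4$. Let $E$ be the event that this inequality and $|t+\Phi|\le2M$ both hold. On $E$, the function $\Phi$ lies in an interval of length $4M$, and $\Gamma$ lies in one of length at most $6M^4$.

Fix the bits outside $I_1\cup I_2$, and decompose the cubes on $I_1$ and $I_2$ into chains. In a product of two chains, consider two points of $E$ at positions $(i_1,i_2)$ and $(i_1',i_2+\Delta)$, where $\Delta>0$.

- If $i_1'\ge i_1$, then $\Phi$ increases by at least $\delta\Delta$, so $\Delta\le4M/\delta$.
- If $i_1'<i_1$, then $\Gamma$ increases by at least $\delta\Delta/M$, so $\Delta\le6M^5/\delta$.

The second position therefore takes $O(M^5)$ values on $E$. For each of them, the first takes at most $1+4M/\delta$ values. There are at most $4^N/N$ products of chains, so $\Pr(E)=O(M^6/N)$. This proves (6).

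*Step 3: integration over $t$.* By Chebyshev's inequality, the event $|\Phi-\mathbb E\Phi|>\sqrt{KM}$ has probability at most $1/(4M)$. Outside this event, $\kappa(t+\Phi)$ vanishes unless $t$ lies in a fixed interval of length $2\sqrt{KM}+4M$. Using $\int|\kappa|=1$, $|\kappa|\le1/(2M)$ and (6), we obtain

$$\int\mathbb E\big[|\kappa(t+\Phi)|\,|f_t-f_t'|\big]dt\le\frac1{4M}+O\Big(\frac{M^{11/2}}{\sqrt K}\Big)=O(1/M).$$

Together with Step 1, this proves the theorem. □

### Proof of Lemma 2

First let $f$ be a non-decreasing Boolean function of $m$ independent real variables. By the quantile transform, we may take these to be uniform variables $X_j$ on $[0,1]$. Given the other variables, $f$ is almost everywhere the indicator that $X_j>1-s$, for some $s$. Resampling $X_j$ changes $f$ with probability $2s(1-s)$, while the conditional mean of $f\cdot(X_j-\frac12)$ is $s(1-s)/2$. By Cauchy–Schwarz, the sum of the resampling probabilities is

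$$4\,\mathbb E\Big[(f-\tfrac12)\sum_j(X_j-\tfrac12)\Big]\le2\sqrt{m/12}.$$

Now condition on all the $b_j$. The features of the $a_j$ are then independent, so the bound applies to resampling $a_j$ from $\mu(\cdot\mid b_j)$. The same holds with $a$ and $b$ exchanged.

Finally, split a full resampling into two steps $(a,b)\to(a',b)\to(a',b')$. The three variables involved in either step have joint density at most $\Lambda^2$. Under the corresponding conditional resampling, they have density at least $\Lambda^{-3}$. So each step changes $f$ with at most $\Lambda^5$ times the probability already bounded. □

### Proof of Theorem 2

Constants may depend on $r$, and we may assume that $M$ is large.

*Step 1: conditional minimizers.* The chosen windows are disjoint. Hence the scores on $N_o$ depend only on $t$, those on $N_{\alpha_j}$ only on $a_j$, and those on $N_{\beta_j}$ only on $b_j$. All other scores are constant.

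For $S\subseteq N_o$, let $A^S(\mathbf z)$ be the smallest minimizer of $G(A)-u(A\setminus N_o)$ subject to $A\cap N_o=S$, and let $\Psi_S(\mathbf z)$ be the minimum. Neither depends on $t$. By Lemma 1(a),

$$\hat A=A^{S}(\mathbf z),\quad\text{where } S\text{ is the smallest minimizer of }\Psi_S(\mathbf z)-u(S). \tag{7}$$

Define the *state* of branch $j$ as

$$s_j(\mathbf z)=\big(A^S(\mathbf z)\cap(N_{\alpha_j}\cup N_{\beta_j})\big)_{S\subseteq N_o}.$$

It consists of at most $2r2^r$ bits, so it takes at most $q=2^{2r2^r}$ values. By Lemma 1(b), Lemma 2 applies to each bit. We also have the following property.

$(\ast)$ If $\mathbf z$ and $\mathbf z'$ agree outside a set $J$ of branches, and $s_j(\mathbf z)=s_j(\mathbf z')$ for all $j\in J$, then $A^S(\mathbf z)=A^S(\mathbf z')$ for all $S$.

Indeed, the two sets have the same intersection with $N_o$ and with the windows of the branches in $J$. On the family of all sets with these intersections, the two objectives differ by a constant. Each of the two sets is the smallest minimizer on that family, so they are equal.

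*Step 2: a random cube.* Draw $\mathbf z\sim\mu^m$ and a uniformly random set $J$ of $k=M^{13}$ branches. Independently for each $j\in J$, draw $b_j'$ from the second marginal of $\mu$, and then draw $a_j^0,a_j^1$ independently from $\mu(\cdot\mid b_j')$. Put $z_j^0=(a_j^0,b_j')$ and $z_j^1=(a_j^1,b_j')$.

For uniform $\varepsilon\in\{0,1\}^J$, obtain $\mathbf z^\varepsilon$ from $\mathbf z$ by replacing $z_j$ with $z_j^{\varepsilon_j}$ for all $j\in J$. Then $\mathbf z^\varepsilon\sim\mu^m$, so we may evaluate the integral in the theorem at $\mathbf z^\varepsilon$. Since $\int|\kappa|=1$, discarding an event or changing the decision on it alters the integral by at most the probability of that event.

Let $s_j^0$ and $s_j^1$ be the states of branch $j$ when only $z_j$ is replaced, by $z_j^0$ and $z_j^1$ respectively. Call $\varepsilon$ *good* if $s_j(\mathbf z^\varepsilon)=s_j^{\varepsilon_j}$ for all $j\in J$.

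To bound the probability of failure at $j$, replace $z_j$ first, and then the other branches of $J$ in random order. Each later step starts from a point with law $\mu^m$ and resamples a branch that is uniform among the other $m-1$. By Lemma 2, it changes $s_j$ with probability $O(1/\sqrt m)$. Summing over the steps and over $j$ gives

$$\Pr(\varepsilon\text{ is not good})=O(k^2/\sqrt m)=O(1/M). \tag{8}$$

*Step 3: many branches keep their state.* Put $\delta_0=1/(4q\Lambda^2)$ and

$$I=\{j\in J\mid s_j^0=s_j^1,\ |a_j^0-a_j^1|\ge\delta_0\}.$$

Given $\mathbf z$ and $J$, the events $j\in I$ are independent. Given also $b_j'$, the two states are independent and identically distributed, so they agree with probability at least $1/q$. The conditional density of $a_j^1$ is at most $\Lambda^2$. Therefore $j\in I$ with probability at least $1/q-2\delta_0\Lambda^2=1/(2q)$. By Chebyshev's inequality,

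$$\Pr\big(|I|<k/(4q)\big)=O(1/k). \tag{9}$$

Let $d_j=\psi(z_j^1)-\psi(z_j^0)$. By (5), we have $c_0\delta_0\le|d_j|\le1$ for $j\in I$.

*Step 4: the ratios are spread out.* For $j\in J$ define

$$\mathcal E_j=\Big\{\sum_{i\in N_{\alpha_j}}c_i\big(u_i(a_j^1)-u_i(a_j^0)\big)\ \Big|\ c_i\in\{-1,0,1\}\Big\}.$$

This set has at most $3^r$ elements and does not depend on $b_j'$. Say that distinct $j,j'\in J$ *clash* if there are nonzero $e\in\mathcal E_j$ and $e'\in\mathcal E_{j'}$ with

$$\big|\log|e/d_j|-\log|e'/d_{j'}|\big|\le1/M.$$

Condition on all draws except $b_j'$. The triple $(a_j^0,a_j^1,b_j')$ has density between $\Lambda^{-3}$ and $\Lambda^3$, so the conditional density of $b_j'$ is at most $\Lambda^6$. Almost surely $a_j^0\ne a_j^1$, and $|d_j|$ is the integral of $\partial_a\psi(\cdot,b_j')$ between these points. By (5), the derivative of $\log|d_j|$ with respect to $b_j'$ is at most $-c_0$.

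Each pair thus clashes with probability at most $2\cdot9^r\Lambda^6/(c_0M)$. Put $p=4^r$. Any $k/(80pq)$ pairwise clashing branches give $\Omega(k^2)$ clashing pairs, so Markov's inequality yields

$$\Pr\big(\text{at least }k/(80pq)\text{ branches clash pairwise}\big)=O(1/M). \tag{10}$$

*Step 5: reduction to Theorem 1.* Discard the events in (9) and (10), neither of which depends on $\varepsilon$. Condition on everything except the bits $\varepsilon_j$ with $j\in I$, which remain uniform. By (8), we may also discard the resulting cubes that have no good point.

In a remaining cube, all good points have the same states on $J$. By $(\ast)$ they have the same conditional minimizers, which we denote by $\bar A^S$. On the whole cube define

$$\bar\Psi_S(\varepsilon)=G(\bar A^S)-u(\bar A^S\setminus N_o),$$

with the scores evaluated at $\mathbf z^\varepsilon$. These functions are affine, because each score depends on at most one bit. Let $\bar f_t=[\![v\in\bar A^S]\!]$, where $S$ minimizes $\bar\Psi_S-u(S)$ and ties are broken by least cardinality and then by a fixed order. By (7), $\bar f_t=f_t$ at every good point.

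The guess $\bar f_t$ depends only on comparisons of the differences $\bar\Psi_S-\bar\Psi_{S'}$ with thresholds determined by $t$. There are at most $p$ such differences, and we pad the list with zero functions if needed. In each difference, the coefficient of $\varepsilon_j$ belongs to $\mathcal E_j$. A violation of (4) would give more than $|I|/(20p)\ge k/(80pq)$ pairwise clashing branches, which we have excluded.

Theorem 1 therefore applies with $K=|I|$ and $\delta=\min\{c_0\delta_0,1/(4q)\}$. It bounds the integral for $\bar f_t$ by $O(1/M)$. Averaging over the cubes and adding (8)–(10) completes the proof. □

### Proof of Theorem 3

Use the model of §4 with $M=\lceil\log n\rceil$. Draw $\mathbf z\sim\mu^m$, draw $\xi$ independently with density $|\kappa|$, and set $t=\xi-\Phi(\mathbf z)$.

Given the input, the label of the root or of any bulk pixel differs from $[\![\xi>0]\!]$ with probability at most $e^{-M}+1/n\le2/n$. So the Bayes risk is at most $2m+2$. The sum of the conditional entropies of the labels is at most $2m\log2+O(\log n)$. This proves (a).

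For any $\lambda$, the function $G(A)+\lambda|A|$ is submodular. By Lemma 1(a), Theorem 2 therefore applies to the decision $[\![y_v>\lambda]\!]$. Let $Y$ be the label of a bulk pixel $v$. The identity (3) holds for any law of $\Phi$, and gives

$$\Pr\big([\![y_v>\lambda]\!]\ne Y\big)\ge\tfrac12-O_r(1/M)\quad\text{uniformly in }\lambda. \tag{11}$$

Taking $\lambda=0$ and summing over the $n-2m-1$ bulk pixels proves the risk bound.

The log loss at $v$ equals

$$\int_0^1\Big(\frac{Y\,[\![\sigma(y_v)\le\tau]\!]}{\tau}+\frac{(1-Y)\,[\![\sigma(y_v)>\tau]\!]}{1-\tau}\Big)d\tau.$$

By (11), its expectation is at least

$$\big(\tfrac12-O_r(1/M)\big)\int_0^1\frac{d\tau}{\max(\tau,1-\tau)}=\big(1-O_r(1/M)\big)\log2.$$

The other pixels have non-negative loss, so summing over the bulk proves (b). □

### Proof of Theorem 4

Use the model of §4 with $M=\lfloor(\frac12\log n)^{1/54}\rfloor$, so that $e^m\le\sqrt n$. Let $\nu_i$ be uniform on $[1,2]$ for branch pixels and the point mass at $0$ for bulk pixels. Let $\nu_o$ have density proportional to $e^{-t/2}$ on $[-m-2M,2M]$. Consider the joint law proportional to

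$$\exp\big(x(A)-F(A)\big)\prod_i\nu_i(dx_i).$$

Given $A$, the inputs are independent, and $x_i$ has law $\nu_i$ or its exponential tilt according to the label of $i$. The prior energy is $F$ plus a modular function, and the posterior is (1). So this is a denoising model of the required kind.

Sum out all labels except the root label $Y$. Since $Z_Y=\sqrt{Z_0Z_1}\,e^{(Y-1/2)\psi}$, the density of $(\mathbf z,t,Y)$ is

$$\eta\,\mu^m(\mathbf z)\,e^{(Y-1/2)\xi},\qquad\xi=t+\Phi(\mathbf z),$$

for a normalizing constant $\eta$. As $0<\Phi<m$, the range of $t$ includes all values with $|\xi|\le2M$, and $|\xi|\le m+2M$ throughout. Hence $1\le2\eta(m+2M)e^{(m+2M)/2}$. For large $n$ this gives $\eta\ge e^{-m}\ge n^{-1/2}$.

The guess $[\![\xi>0]\!]$ differs from $Y$ with probability at most $\eta\int e^{-|\xi|/2}d\xi=4\eta$. Using it for every pixel shows that the Bayes risk is at most $4\eta n+2m+1\le5\eta n$.

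On the other hand, by (3) and Theorem 2, the decision $f_t$ of an admissible layer at any pixel satisfies

$$\Pr(f_t\ne Y)\ge2M\eta e^{M/2}\int\mathbb E_{\mu^m}\Big[|\kappa(\xi)|\cdot\big|f_t-[\![\xi>0]\!]\big|\Big]dt\ge\tfrac12M\eta e^{M/2}$$

for large $M$. At least $n/2$ pixels are in the bulk, and each differs from $Y$ with probability at most $1/n$. The risk is thus at least $\frac14M\eta ne^{M/2}-1\ge5\eta ne^{M/2}$. Finally, $M/2\ge\frac14(\log n)^{1/54}$ for large $n$. □

### Proof of Lemma 3

Let $G(A)=F(A)-\gamma_A$, where the $\gamma_A$ are independent standard Gumbel variables. For each $\mathbf x$, the minimizer of $G(A)-x(A)$ is almost surely unique and has law $P(\cdot\mid\mathbf x)$ [9]. If $\pi_i$ are the marginals of this law, the expected Hamming distance to an independent sample is

$$\sum_i2\pi_i(1-\pi_i)\le2\sum_i\min(\pi_i,1-\pi_i).$$

Average over $\mathbf x$, and fix a realization of $G$ whose risk is at most the mean. □

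### Proof of Theorem 5

Draw $A_1,A_2,A_3$ independently from $P$, and let $B_l$ be the set of elements that lie in at least $l$ of them. The triple $(B_1,B_2,B_3)$ is obtained by replacing a pair of sets with their union and intersection three times. By submodularity,

$$\sum_{l=1}^3\log P(B_l)\ge\sum_{l=1}^3\log P(A_l).$$

Write $H$ for entropy. Gibbs' inequality gives $-\mathbb E\log P(B_l)\ge H(B_l)$, so

$$\mathbb E\log P(B_2)\ge H(B_1)+H(B_3)-H(A_1,A_2,A_3).$$

Given $B_1$ and $B_3$, the triple $(A_1,A_2,A_3)$ is determined by choosing one of six membership patterns for each element of $B_1\setminus B_3$. Hence

$$H(A_1,A_2,A_3)\le H(B_1)+H(B_3)+\mathbb E|B_1\setminus B_3|\cdot\log6.$$

Since $\mathbb E|B_1\setminus B_3|=3\sum_i\pi_i(1-\pi_i)$, we get $\mathbb E\log P(B_2)\ge-\log216\cdot\sum_i\pi_i(1-\pi_i)$. This proves the first claim.

Let $A^*=\{i\mid\pi_i>1/2\}$, and let $\hat A$ be a mode. As $\sum_i\pi_i(1-\pi_i)\le R$, we have

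$$R=\mathbb E|A\triangle A^*|\ge P(\hat A)\,|\hat A\triangle A^*|\ge216^{-R}\,|\hat A\triangle A^*|.$$

The triangle inequality now gives $\mathbb E|\hat A\triangle A|\le R\cdot216^R+R$. □

### Proof of Corollary 1

The layer with $G=F$ and $\mathbf u=\mathbf x$ is admissible and outputs a mode of (1). Its conditional risk given $\mathbf x$ is at most $n$ and has mean at least $n/4$. It is therefore at least $n/8$ with probability at least $1/8$. For such $\mathbf x$, Theorem 5 shows that the conditional Bayes risk $R$ satisfies $R(1+216^R)\ge n/8$, so $R=\Omega(\log n)$. Averaging over $\mathbf x$ proves the claim. □
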